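# Near-Optimal Scheduling for LTL with Future Discounting, via Boolean LTL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nakagawa and Hasuo proved that a path of a Kripke structure that is optimal up to a given margin can be computed for any formula of LTL with future discounting and monotone, continuous quality operators. We give a short proof of this theorem. One induction shows that the truth value of a formula is uniformly approximated by a finite table of ordinary LTL formulas and rational numbers. A Boolean model checker then picks the best row. The only effectiveness assumption, implicit in the original, is that discounting functions and quality operators can be evaluated to any precision. For rational exponential discounting and the average operator, a separate argument lowers their EXPSPACE bound to PSPACE.

## 1 Introduction

A Boolean specification divides the behaviors of a system into correct and incorrect ones. A *quantitative* specification also ranks them, for instance by how soon a request is answered. Verification then becomes an optimization problem, and one may ask how much new machinery this requires.

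**LTL with Future Discounting.** The logic $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\mathcal F]$ of Almagor, Boker and Kupferman [1, 2, 3] has truth values in $[0,1]$. It adds to LTL a *discounted until* $\mathsf U_\eta$, under which late events count less, and *propositional quality operators* such as the average $\oplus$. With both features present, threshold problems become undecidable [2].

Nakagawa and Hasuo [7] observed that a best path need not exist. Their main theorem [7, Thm. 4.14] states that a path within any margin $\varepsilon>0$ of the optimum can still be computed, provided the quality operators are monotone and continuous.

**Our Contribution: A Reduction to Boolean LTL.** We prove this theorem, for arbitrary discounting functions, by approximating formulas with finite case distinctions. For example, "eventually $p$," discounted by $\frac12$ per step, is described up to an error of $\frac14$ by the following table.

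| if the computation satisfies | its value is about |
|---|---|
| $p$ | $1$ |
| $\lnot p\land\mathsf Xp$ | $1/2$ |
| $\lnot p\land\lnot\mathsf Xp$ | $0$ |

Such a table can be computed for every formula and every accuracy (Prop. 3.2), given numerical access to the discounting functions and operators. A near-optimal path is then any witness of the best row that the system can satisfy.

**Negation and Propositional Quality Operators.** The proof in [7] introduces quantitative alternating automata, removes their alternation, and closes them under monotone operators. It approximates truth values from below and passes discount factors down the formula. It therefore tracks negations by *discount sequences*, and treats both kinds of until once for each polarity.

Two choices make these steps unnecessary. First, our errors are two-sided, so negation is just another pointwise operator. Second, we work from the atoms upwards and keep numbers apart from temporal conditions. Quality operators and discount factors then act on finitely many numbers, and all reasoning about infinite behavior stays Boolean.

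**Related Work.** The only earlier proof of the theorem known to us is that of [7]. The ingredients of ours have precedents, which we arrange along three distinctions.

- *Finitely vs. infinitely many truth values.* Without discounting, a formula takes finitely many values and its level sets are LTL-definable [1]. Prop. 3.2 is an approximate version of that translation, and borrows its treatment of pointwise operators and of $\mathsf U$.
- *Bounded vs. unbounded horizon.* Cutting off a discounted until after finitely many steps is due to [2], and is the *event horizon* of [7]. When all temporal operators are discounted, a bounded prefix determines the value approximately, a fact used for learning in [4]. This fails in the presence of $\mathsf U$, which is why our rows are LTL formulas rather than prefixes.
- *Paths vs. sets of paths.* Both kinds of quality have been carried over to hyperproperties [6]. Our formulas speak about single paths.

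We use no result of these papers.

**Organization of the Paper.** In §2 we recall the logic and fix how its parameters are given. Tables are constructed in §3. In §4 we deduce the main theorem and state two complements, on controllers and on complexity. We conclude in §5. Appendix A proves the complexity bound, on which the main theorem does not depend.

**Notations and Terminologies.** Let $AP$ be a finite set of atomic propositions. A *computation* is a sequence $\pi=\pi_0\pi_1\ldots$ of subsets of $AP$, and $\pi^i$ is its suffix $\pi_i\pi_{i+1}\ldots$.

A *Kripke structure* $\mathcal K=(W,R,\lambda)$ has a finite nonempty set $W$ of states, a left-total relation $R\subseteq W^2$ and a labeling $\lambda\colon W\to\mathcal P(AP)$. Its *paths* are the infinite $R$-chains. Formulas are evaluated on a path through its sequence of labels. A *lasso* is an ultimately periodic path, given by a prefix and a loop.

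We write $\|\cdot\|$ for the supremum norm. An empty minimum is $1$. We often use that $\sup$ and $\min$ are *nonexpansive*: if every argument moves by at most $\varepsilon$, so does the result.

## 2 The Logic $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\mathcal F]$, and Its Boolean Fragment

**Definition 2.1 (parameters).** A *discounting function* is a strictly decreasing $\eta\colon\mathbb N\to[0,1]$ with limit $0$. A *propositional quality operator* is a function $f\colon[0,1]^k\to[0,1]$. The set of monotone and continuous operators is $\mathcal F_{\mathrm{mc}}$. It contains the average $x\oplus y=(x+y)/2$.

**Definition 2.2 (syntax and semantics [1, 2]).** Let $\mathcal D$ be a set of discounting functions and $\mathcal F$ a set of quality operators. Formulas are given by

$$\varphi::=\mathtt{True}\mid p\mid\lnot\varphi\mid\varphi\land\varphi\mid\mathsf X\varphi\mid\varphi\,\mathsf U\,\varphi\mid\varphi\,\mathsf U_\eta\,\varphi\mid f(\varphi,\dots,\varphi),$$

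with $p\in AP$, $\eta\in\mathcal D$ and $f\in\mathcal F$. A formula denotes a function $[\![\varphi]\!]$ from computations to $[0,1]$.

The value $[\![p]\!](\pi)$ is $1$ if $p\in\pi_0$ and $0$ otherwise. The connectives $\mathtt{True}$, $\lnot$, $\land$ and $f$ act pointwise, as $1$, $1-x$, $\min$ and $f$. Finally,

$$\begin{aligned}
[\![\mathsf X\varphi]\!](\pi)&=[\![\varphi]\!](\pi^1),\\
[\![\varphi_1\,\mathsf U\,\varphi_2]\!](\pi)&=\sup_{i\in\mathbb N}\min\Big\{[\![\varphi_2]\!](\pi^i),\ \min_{j<i}[\![\varphi_1]\!](\pi^j)\Big\},\\
[\![\varphi_1\,\mathsf U_\eta\,\varphi_2]\!](\pi)&=\sup_{i\in\mathbb N}\min\Big\{\eta(i)[\![\varphi_2]\!](\pi^i),\ \min_{j<i}\eta(j)[\![\varphi_1]\!](\pi^j)\Big\}.
\end{aligned}$$

For $\mathcal D=\mathcal F=\emptyset$ this is ordinary LTL, and we write $\pi\models\theta$ for $[\![\theta]\!](\pi)=1$. The main proof quotes one classical result.

**Theorem 2.3 (LTL model checking [9, 10]).** *Given a Kripke structure and an ordinary LTL formula $\theta$, one can decide whether some path satisfies $\theta$, and if so compute a lasso that does.*

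**Convention 2.4 (evaluation).** Algorithms access the parameters by *evaluation*. They may ask for $\eta(i)$, or for $f(x)$ at a rational point $x$, and receive a rational in $[0,1]$ that is correct up to any requested positive error. If these requests go to an oracle, the convention does not restrict $\mathcal D$ or $\mathcal F$. If they go to programs, we obtain algorithms in the usual sense.

Such access is implicit in [7], whose construction calculates with the values of $\eta$ and $f$ and compares them. That construction also picks a modulus of continuity for $f$, which we can compute.

**Lemma 2.5.** *Given $f\in\mathcal F_{\mathrm{mc}}$ by evaluation, and a rational $\varepsilon>0$, one can compute a rational $\delta>0$ such that $\|x-y\|\le\delta$ implies $|f(x)-f(y)|\le\varepsilon$.*

*Proof.* For $N\ge2$ consider the boxes $\prod_{l=1}^k[c_l/N,(c_l+2)/N]$ with $c_l\in\{0,\dots,N-2\}$. By monotonicity, the oscillation of $f$ on a box is the difference between its values at the top and bottom corners.

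For $N=2,3,\dots$ estimate these differences within $\varepsilon/3$, and stop when all estimates are at most $2\varepsilon/3$. The search stops because $f$ is uniformly continuous, and then all oscillations are at most $\varepsilon$. Two points at distance at most $1/N$ share a box, so $\delta=1/N$ works. ∎

For $\mathtt{True}$, $\lnot$ and $\land$ the same conclusion holds with $\delta=\varepsilon$.

## 3 LTL Tables

**Definition 3.1 (table).** A *table* is a finite list of *rows* $(\theta,v)$, where $\theta$ is an ordinary LTL formula and $v\in[0,1]$ is rational, such that each computation satisfies the formula of exactly one row.

A table defines a function $g$, which sends a computation to the number in its row. It is an *$\varepsilon$-table for $\varphi$* if $\|g-[\![\varphi]\!]\|\le\varepsilon$. We write $[g\ge v]$ for the disjunction of the formulas in the rows whose number is at least $v$.

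**Proposition 3.2.** *Let $\mathcal F\subseteq\mathcal F_{\mathrm{mc}}$. Under Convention 2.4, given an $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\mathcal F]$ formula $\varphi$ and a rational $\varepsilon>0$, one can compute an $\varepsilon$-table for $\varphi$.*

*Proof.* We use induction on $\varphi$. An atom $p$ has the exact table $(p,1),(\lnot p,0)$. For each connective we show how to obtain tables of any accuracy, given that we can do so for its arguments.

**(a) Next.** Take an $\varepsilon$-table for $\varphi_1$ and replace each row $(\theta,v)$ by $(\mathsf X\theta,v)$. This is an $\varepsilon$-table for $\mathsf X\varphi_1$.

**(b) Pointwise operators.** Let $\varphi=f(\varphi_1,\dots,\varphi_k)$, where $f$ is $\mathtt{True}$, $\lnot$, $\land$, or any member of $\mathcal F_{\mathrm{mc}}$ that we can evaluate. Choose $\delta$ for $\varepsilon/2$ as in Lemma 2.5, and take a $\delta$-table for each $\varphi_l$. For every choice of rows $(\theta_1,v_1),\dots,(\theta_k,v_k)$, one from each table, form a row

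$$(\theta_1\land\dots\land\theta_k,\ v)\qquad\text{with }|v-f(v_1,\dots,v_k)|\le\varepsilon/2.$$

Each computation $\pi$ satisfies exactly one of these rows. For that row, each $[\![\varphi_l]\!](\pi)$ is within $\delta$ of $v_l$. Hence $[\![\varphi]\!](\pi)$ is within $\varepsilon/2$ of $f(v_1,\dots,v_k)$, and so within $\varepsilon$ of $v$.

**(c) Until.** Let $\varphi=\varphi_1\,\mathsf U\,\varphi_2$. Take $\varepsilon$-tables $g_1,g_2$ for $\varphi_1,\varphi_2$ and put

$$g(\pi)=\sup_{i\in\mathbb N}\min\Big\{g_2(\pi^i),\ \min_{j<i}g_1(\pi^j)\Big\}.$$

By nonexpansiveness, $\|g-[\![\varphi]\!]\|\le\varepsilon$. Every term of the supremum lies in the finite set $V$ of numbers occurring in the two tables. So the supremum is attained and lies in $V$. For $v\in V$ it follows that $g(\pi)\ge v$ if and only if $\pi$ satisfies

$$\theta_v=[g_1\ge v]\ \mathsf U\ [g_2\ge v].$$

The rows $\big(\theta_v\land\bigwedge_{w\in V,\,w>v}\lnot\theta_w,\ v\big)$, for $v\in V$, thus form a table that defines $g$.

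**(d) Discounted until.** Let $\varphi=\varphi_1\,\mathsf U_\eta\,\varphi_2$. Find $n\ge1$ with $\eta(n)\le\varepsilon/2$, by estimating $\eta(1),\eta(2),\dots$ within $\varepsilon/6$ until an estimate is at most $\varepsilon/3$.

In the supremum that defines $[\![\varphi]\!]$, the terms with $i\ge n$ lie in $[0,\varepsilon/2]$. Dropping them changes the value by at most $\varepsilon/2$. What remains is the operator

$$h(x_0,\dots,x_{n-1},y_0,\dots,y_{n-1})=\max_{i<n}\min\Big\{\eta(i)y_i,\ \min_{j<i}\eta(j)x_j\Big\}$$

applied pointwise to $x_j=[\![\mathsf X^j\varphi_1]\!]$ and $y_i=[\![\mathsf X^i\varphi_2]\!]$.

By the induction hypothesis and (a), these arguments have tables of any accuracy. The operator $h$ is monotone and continuous, and we can evaluate it. So (b) yields an $\varepsilon/2$-table for the truncation, which is an $\varepsilon$-table for $\varphi$. ∎

## 4 Near-Optimal Scheduling for $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\mathcal F_{\mathrm{mc}}]$

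**Definition 4.1 ([7, Def. 4.2]).** An instance of *near-optimal scheduling* consists of a Kripke structure $\mathcal K$, a formula $\varphi$ and a margin $\varepsilon\in(0,1)$. A solution is a path $\xi_0$ of $\mathcal K$ with

$$[\![\varphi]\!](\xi_0)\ \ge\ \sup_\xi\,[\![\varphi]\!](\xi)-\varepsilon,$$

where $\xi$ ranges over all paths of $\mathcal K$.

By decreasing $\varepsilon$ we may take it to be rational.

### 4.1 Our Algorithm

**Theorem 4.2 (main theorem; [7, Thm. 4.14]).** *Let $\mathcal D$ be any set of discounting functions and let $\mathcal F\subseteq\mathcal F_{\mathrm{mc}}$. Under Convention 2.4 there is an algorithm that solves near-optimal scheduling for $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\mathcal F]$. Its output is a lasso.*

*Proof.* Compute an $\varepsilon/2$-table $g$ for $\varphi$. By Theorem 2.3, determine the rows that are satisfied by some path of $\mathcal K$. There is at least one, because $\mathcal K$ has a path. Among them choose a row $(\theta,v)$ with the greatest $v$, and output a lasso $\xi_0$ that satisfies $\theta$. For every path $\xi$,

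$$[\![\varphi]\!](\xi)\ \le\ g(\xi)+\varepsilon/2\ \le\ g(\xi_0)+\varepsilon/2\ \le\ [\![\varphi]\!](\xi_0)+\varepsilon.\qquad∎$$

**Remark 4.3.** Monotonicity was used only in Lemma 2.5. The theorem therefore extends to continuous operators that are not monotone, if each also comes with a procedure that computes $\delta$ from $\varepsilon$.

### 4.2 Controllers for Open Systems

The same argument answers a question posed in [7, §6]. Split $AP$ into inputs and outputs. A *strategy* chooses the current outputs from the inputs seen so far. Its *outcomes* are the computations it produces on infinite input sequences, and its *value* is the infimum of $[\![\varphi]\!]$ over its outcomes.

An ordinary LTL formula is *realizable* if all outcomes of some strategy satisfy it. Realizability is decidable, and for a realizable formula a finite-state witness can be computed [8].

**Corollary 4.4.** *Under the assumptions of Theorem 4.2, given $\varphi$ and $\varepsilon$, one can compute a finite-state strategy whose value is within $\varepsilon$ of the supremum over all strategies.*

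*Proof.* Let $g$ be an $\varepsilon/2$-table for $\varphi$, and let $v$ be its greatest number for which $[g\ge v]$ is realizable. (The least number always qualifies.) A finite-state witness has value at least $v-\varepsilon/2$.

For any strategy, let $w$ be the minimum of $g$ over its outcomes. That strategy realizes $[g\ge w]$, so $w\le v$. Its value is therefore at most $v+\varepsilon/2$. ∎

### 4.3 Complexity

Tables can be large, and we claim no efficiency for the algorithm above. Bounds are given in [7] for the set $\mathcal D_{\exp}$ of functions $i\mapsto c^i$ with rational $c\in(0,1)$. They are EXPSPACE with $\oplus$ and PSPACE without it [7, Thms. 4.16, 4.17]. Storing one rounded value per subformula, instead of whole tables, gives PSPACE in both cases.

**Theorem 4.5.** *Near-optimal scheduling for $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D_{\exp},\{\oplus\}]$ is solvable in polynomial space, with $\varepsilon$ and the bases $c$ given as fractions of binary integers. For fixed $\varphi$ and $\varepsilon$ it is solvable in logarithmic space with an NLOGSPACE oracle. As usual, the output does not count towards space.*

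The proof is in Appendix A.

## 5 Conclusions and Future Work

For monotone, continuous quality operators, and parameters that can be evaluated, $\mathrm{LTL}^{\mathrm{disc}}[\mathcal D,\mathcal F]$ reduces to ordinary LTL up to any positive error. Near-optimal paths and controllers can therefore be found by Boolean algorithms.

**Smaller Tables.** Rows with close numbers can be merged at a small cost in accuracy, and unsatisfiable rows can be deleted. We have not tested whether this makes the reduction competitive with the implementation of [7].

**Complexity of Controller Synthesis.** Corollary 4.4 gives decidability only. A sharp bound for exponential discounting with $\oplus$ remains to be worked out.

## A Omitted Proofs

### A.1 Proof of Theorem 4.5

We add rounding to the value-labeled tableau of [1], which extends the Boolean one of [9, 10]. Rounding is used in a similar spirit for discounted sums in [5].

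Write $\mathsf U_c$ for the until discounted by $i\mapsto c^i$, and $\mathsf U_1$ for $\mathsf U$. Let $\ell$ be the number of subformulas of $\varphi$. Let $\mu$ be the greatest base $c<1$ in $\varphi$, or $0$ if there is none. Take the least $m\in\mathbb N$ such that $\delta=2^{-m}$ satisfies

$$\ell\delta/(1-\mu)\le\varepsilon/2.$$

Then $m$ is polynomial in the lengths of $\varphi$ and $\varepsilon$. Let $V=\{0,\delta,2\delta,\dots,1\}$, and let $\lfloor\cdot\rfloor$ denote rounding down to $V$.

**The graph.** Vertices are pairs $(s,x)$, where $s\in W$ and $x$ maps the subformulas of $\varphi$ to $V$. There is an edge $(s,x)\to(s',x')$ if $(s,s')\in R$ and the following equations hold for all subformulas:

$$\begin{aligned}
x(\mathtt{True})&=1, & x(p)&=1\text{ if }p\in\lambda(s),\text{ else }0,\\
x(\lnot\alpha)&=1-x(\alpha), & x(\alpha\land\beta)&=\min\{x(\alpha),x(\beta)\},\\
x(\mathsf X\alpha)&=x'(\alpha), & x(\alpha\oplus\beta)&=\lfloor x(\alpha)\oplus x(\beta)\rfloor,
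\end{aligned}$$

$$x(\alpha\,\mathsf U_c\,\beta)=\max\big\{x(\beta),\ \min\{x(\alpha),\lfloor c\cdot x'(\alpha\,\mathsf U_c\,\beta)\rfloor\}\big\}.\tag{1}$$

Each undiscounted subformula $\alpha\,\mathsf U\,\beta$ has a *fairness set*, consisting of the vertices with $x(\alpha\,\mathsf U\,\beta)=x(\beta)$. An infinite walk is *fair* if it visits every fairness set infinitely often.

**Step 1: fairness determines the undiscounted until.** Let $a,b\in V^\omega$. We claim that

$$z_i=\sup_{k\ge i}\min\Big\{b_k,\ \min_{i\le j<k}a_j\Big\}$$

is the unique sequence such that $z_i=\max\{b_i,\min\{a_i,z_{i+1}\}\}$ for all $i$ and $z_i=b_i$ infinitely often.

Splitting off the term $k=i$ gives the recurrence. Given $i_0$, choose $i\ge i_0$ with $b_i$ maximal. Then $b_i\le z_i\le\sup_{k\ge i}b_k=b_i$, so $z_i=b_i$ infinitely often.

If $z$ and $z'$ both have the two properties, then $z'_k=b_k\le z_k$ for infinitely many $k$. The recurrence is monotone, so this inequality propagates to all earlier positions. Thus $z'\le z$, and by symmetry $z'=z$.

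**Step 2: every path of $\mathcal K$ underlies a fair walk.** We define the labels at all positions by induction on subformulas. For $\mathsf U$ we use Step 1. For $\mathsf U_c$ with $c<1$, the right-hand side of (1) defines a monotone self-map of the complete lattice $V^\omega$, which has a fixed point by the Knaster–Tarski theorem. The other equations are explicit definitions.

**Step 3: labels on fair walks are accurate.** Let $(s_i,x_i)_{i\in\mathbb N}$ be a fair walk over the path $\xi$, and put

$$e(\psi)=\sup_i\big|x_i(\psi)-[\![\psi]\!](\xi^i)\big|.$$

This is $0$ for atoms and $\mathtt{True}$. For any other $\psi$, let $e$ be the greatest error of an immediate subformula.

- For $\lnot$, $\land$ and $\mathsf X$ we have $e(\psi)\le e$. The same holds for $\mathsf U$, by Step 1 and nonexpansiveness.
- For $\oplus$ we have $e(\psi)\le e+\delta$.
- For $\mathsf U_c$ with $c<1$, splitting off the first term of the supremum shows that the true values satisfy (1) without rounding. Hence $e(\psi)\le\max\{e,\ c\,e(\psi)+\delta\}$, which gives $e(\psi)\le\max\{e,\ \delta/(1-c)\}$.

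In all cases $e(\psi)\le e+\delta/(1-\mu)$. Therefore $e(\varphi)\le\ell\delta/(1-\mu)\le\varepsilon/2$.

**Step 4: search.** Take a fair walk whose initial label $x(\varphi)$ has the greatest possible value $v$. By Steps 2 and 3, every path of $\mathcal K$ has value at most $v+\varepsilon/2$, and the path under this walk has value at least $v-\varepsilon/2$. It remains to find such a walk in the form of a lasso.

Call a vertex *good* if it lies on a cycle and its strongly connected component meets every fairness set. A fair walk starts at a vertex $u$ exactly when $u$ reaches a good vertex $w$. Enumerate vertices to find such a pair $u,w$ with the greatest label for $\varphi$ at $u$.

The prefix of the lasso is a walk from $u$ to $w$. Its loop is a cycle through $w$, followed by a round trip from $w$ to each fairness set. We output their projections to $W$.

All these tests, and the vertex-by-vertex output of shortest walks, reduce to queries of the form "is there a walk of length at most $d$ between these two vertices?" A vertex or a length bound occupies $O(\log|W|+\ell m)$ bits. Edges can be tested in polynomial space, and in logarithmic space for fixed $\varphi$ and $\varepsilon$. By guessing the walk, the queries are therefore in NLOGSPACE for fixed $\varphi$ and $\varepsilon$. In general they are in nondeterministic polynomial space, which equals PSPACE by Savitch's theorem. ∎

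This appendix does not use Theorem 2.3. Applied to an ordinary LTL formula with $\varepsilon=\frac12$, it gives the usual tableau proof of that theorem.
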